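\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\epsilon}
\newcommand{\Qm}{Q^{\mathrm m}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rk}{rk}

\title{Asymptotic Order and Tightness of Lifted Polytopic Observers\\ for Lightly Damped Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Pati and Yong construct time-invariant polytopic and interval observers by lifting the state to a higher dimension. This paper studies how many lifted states are needed, and what additional states buy, for continuous-time oscillatory systems with damping of size $\e\to0$.

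For distinct frequencies and almost every damping, the minimal order is $(\cC+o(1))/\e$, where $\cC$ is the infimal cost of a finite family of periodic orbits of the undamped system. An arithmetic test on the frequencies decides whether the known mode-by-mode lifting is asymptotically minimal for every damping.

Tightness follows a staircase. Assume that the disturbance excites every mode and that the frequencies satisfy a Diophantine condition, which holds for all algebraic and almost all real frequencies. Then the best limiting error set attainable with $\e^{-\gamma}$ states can change only at the exponents $\gamma=2d/(d+1)=1,\frac43,\frac32,\dots$. Between consecutive thresholds we identify this set exactly.
\end{abstract}

\section{Introduction}

A set-valued observer is judged by the number of states it integrates and by the size of the sets it returns. For lifted time-invariant observers, oscillatory modes are the expensive ones, and their cost is unbounded as the damping decreases. We study both quantities in this limit.

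\medskip\noindent\emph{Literature Review.}
Complex poles can rule out a constant similarity to cooperative form \cite{MB10}, which led to time-varying transformations \cite{MB11}. For observable systems, pole placement avoids the difficulty \cite{DT}. Zhu, Pati and Yong \cite{ZPY} cover all detectable systems with a constant tall matrix, taken from Pola\'nski's polyhedral Lyapunov function \cite{Pol}. This \emph{modal lifting} uses one regular polygon for each complex pair. A pair at angle $\delta$ from the imaginary axis costs $\lfloor\pi/(2\delta)\rfloor+1$ states. They report that more states tend to give smaller sets, but they prove no lower bounds.

For a single pair, the matching lower bound goes back to Dmitriev and Dynkin \cite{DD}. For several pairs, the closest result we know is due to Baumann and Linnhoff-Popien \cite{BL}: $k$ pairs of an $N$-state Markov generator satisfy $\delta_1+\dots+\delta_k\ge\pi k^2/(2(N-1))$. This inequality involves only angles, whereas the minimal order turns out to depend on frequency ratios too. Related complexity results concern switched systems \cite{AJ} and minimal positive realization \cite{Liu}. On the tightness side, \cite{BA} studies the tightest interval estimator and its over-approximations, and \cite{RKKM} approximates minimal invariant sets by polytopes in discrete time.

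\medskip\noindent\emph{Contributions.}
We optimize over all liftings of the type used in \cite{ZPY}, for continuous-time oscillatory systems of fixed dimension as the damping $\e$ tends to zero.

First, for distinct frequencies and almost every damping, Theorem~\ref{thm:order} gives the leading constant of the minimal order as a variational formula. Corollary~\ref{cor:res} says exactly for which frequencies the modal lifting can be beaten to leading order. The saving can be a factor of order $\log k$ for $k$ modes.

Second, under excitation and Diophantine assumptions, Theorem~\ref{thm:stair} identifies the optimal limiting error set for every budget $\e^{-\gamma}$ with $\gamma>1$ off the thresholds $2d/(d+1)$. Above the $d$-th threshold, an observer can be made asymptotically exact in every direction that mixes at most $d$ rationally independent frequencies. Below the next threshold, it can do no more.

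Both lower bounds come from one count of the facets that become active along a trajectory.

\section{Preliminaries}

\emph{Notation.} The Euclidean norm and its operator norm are written $\|\cdot\|$. The absolute value $|M|$ and inequalities between matrices are entrywise, and $\mathbf 1$ is a vector of ones. The matrix $\Qm$ is obtained from $Q$ by taking absolute values off the diagonal, and $\mu_\infty(Q)=\max_a(\Qm\mathbf 1)_a$. We use the standard bounds $|e^{tQ}|\le e^{t\Qm}$ and $\|e^{tQ}\|_\infty\le e^{t\mu_\infty(Q)}$ for $t\ge0$. Sets converge in the Hausdorff metric. The letter $c$ denotes positive constants independent of $\e$.

\begin{defn}[Lifting \cite{ZPY}]
A \emph{lifting of order $m$} of a Hurwitz matrix $A\in\R^{n\times n}$ is a pair $P\in\R^{m\times n}$, $Q\in\R^{m\times m}$ with
\[
\operatorname{rank}P=n,\qquad PA=QP,\qquad \mu_\infty(Q)<0 .
\]
The least order of a lifting is denoted by $m(A)$.
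\end{defn}

Consider $\dot x=Ax+Ww+f_t$, with $f_t$ known and $\|w\|_\infty\le1$. In center--radius form, the observer of \cite{ZPY} is
\[
\dot{\hat x}=A\hat x+f_t,\qquad \dot r_t=\Qm r_t+|PW|\mathbf 1 ,
\]
and it guarantees $|P(x_t-\hat x_t)|\le r_t$. The radius converges to $r=-(\Qm)^{-1}|PW|\mathbf 1$. We measure tightness by the \emph{error polytope}
\[
\cE=\{x:|Px|\le r\}.
\]
The benchmark is the closure $\cR$ of the set of errors reachable from zero. Its support function is $v\mapsto\int_0^\infty\|W^\top e^{tA^\top}v\|_1\,dt$.

\begin{lem}\label{lem:basic}
Let $P$ have rank $n$ and rows $p_1^\top,\dots,p_m^\top$. Put $K=\conv\{\pm p_a\}$ and $F=A^\top$.
\begin{enumerate}
\item[(a)] If $(P,Q)$ is a lifting, then $\cR\subseteq\cE$, and $e^{tF}K\subseteq K$ and $e^{tA}\cE\subseteq\cE$ for $t\ge0$.
\item[(b)] If for each $a$ there is $\tau>0$ with $p_a+\tau Fp_a\in\inte K$, then $(P,Q)$ is a lifting for some $Q$.
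\item[(c)] If $PA=QP$ and $\Qm$ is Hurwitz, then rescaling the rows gives a lifting with the same $\cE$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Use $Pe^{tA}=e^{tQ}P$, the bounds above, $r=\int_0^\infty e^{t\Qm}|PW|\mathbf 1\,dt$, and $e^{t\Qm}r\le r$.

(b) Write $p_a+\tau Fp_a=\sum_b\xi_bp_b$ with $\|\xi\|_1<1$, and take $(\xi-e_a)^\top/\tau$ as row $a$ of $Q$.

(c) The vector $\xi=-(\Qm)^{-1}\mathbf 1$ is positive. With $\Xi=\operatorname{diag}(\xi)$, use $(\Xi^{-1}P,\Xi^{-1}Q\Xi)$.
\end{proof}

\section{Problem Formulation}

We consider families $(A_\e,W_\e)$ with $W_\e\to W$ and
\begin{equation}\label{eq:family}
F=A_\e^\top=\Omega+\e\Gamma+o(\e),\qquad \e\downarrow0,
\end{equation}
where $\Omega$ is skew-symmetric and invertible, and $\Gamma$ is Hurwitz and commutes with $\Omega$. We write \eqref{eq:family} for the transpose because it acts on the rows of $P$. Put $U_t=e^{t\Omega}$.

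Commutation is only a normal form. Given any $\Gamma_0$, let $\Gamma$ be the time average of $U_{-t}\Gamma_0U_t$. Then $\Gamma=\Gamma_0+\Omega Y-Y\Omega$ for some $Y$, and conjugation by $I+\e Y$ takes $\Omega+\e\Gamma_0$ to $\Omega+\e\Gamma+O(\e^2)$.

For each fixed $\Theta$, variation of constants gives, uniformly for $|t|\le\Theta/\e$,
\begin{equation}\label{eq:avg}
e^{tF}=e^{\e t\Gamma}U_t+o(1),\qquad \|e^{tF}-U_t\|=O(\e|t|).
\end{equation}
It also gives $\|e^{tF}\|=O(e^{-c\e t})$ for all $t\ge0$.

The \emph{frequencies} are the numbers $\omega>0$ with $E_\omega=\ker(\Omega^2+\omega^2I)\neq\{0\}$. The spaces $E_\omega$ are orthogonal, span $\R^n$, and are $\Gamma$-invariant. Each is a complex vector space in which $\mathrm i$ acts as $\Omega/\omega$. For a set $B$ of frequencies, define
\[
T(B)=\inf\{t>0:\ e^{\mathrm i\omega t}=1\ \forall\omega\in B,\ \text{ or }\ e^{\mathrm i\omega t}=-1\ \forall\omega\in B\}\in(0,\infty].
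\]
For $v\ne0$, let $S(v)$ be the set of frequencies at which $v$ has a nonzero component, and put
\[
\cO(v)=\{\pm U_tv:t\in\R\},\qquad T(v)=T(S(v)),\qquad \rk(v)=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}S(v).
\]
Thus $T(v)\ge\pi/\|\Omega\|$ is the first positive time at which $U_tv=\pm v$.

\begin{problem}
As $\e\to0$, determine (i) the minimal order $m(A_\e)$, and (ii) the smallest error polytope attainable by a lifting of order at most $\e^{-\gamma}$.
\end{problem}

As in \cite{ZPY}, $A_\e$ and $W_\e$ describe the error system after an observer gain has been chosen. We omit the final intersection with the current measurement strip.

Unobservable modes cannot be moved by the gain. Let $(A,C)$ be detectable, with unobservable part $A_u$. Every lifting of $A-LC$ restricts to a lifting of $A_u$. Conversely, placing the other poles at distinct negative real values outside the spectrum of $A_u$ adds one state for each. So the least order over all gains lies between $m(A_u)$ and $m(A_u)+n$.

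\section{Order and Tightness of Lifted Observers}

\subsection{Counting Active Facets}

Along a lightly damped trajectory, a polyhedral Lyapunov function decreases slowly. Each of its linear pieces, however, bends downward at a rate of order one, so no piece can stay active for long. The next lemma quantifies this. Its last step is analogous to the Aldous--Shepp bound on the variance of a phase-type distribution \cite{AS}.

\begin{lem}\label{lem:count}
Let $K=\conv\{\pm p_1,\dots,\pm p_m\}$ satisfy $e^{tF}K\subseteq K$ for $t\ge0$. Fix $x,v\in\R^n$, a number $0<\rho<\|v\|/2$, and $J=[t_0,t_0+T]$. Put $H(t)=\max_{u\in K}\ip{x}{e^{tF}u}$, and call $p\in\{\pm p_a\}$ \emph{active at $t$} if it attains this maximum. Suppose that
\begin{enumerate}
\item[(a)] $\|F^2e^{tF}-\Omega^2U_t\|\le\rho$ for $t\in J$;
\item[(b)] $\|U_tp-v\|\le\rho$ whenever $p$ is active at $t\in J$;
\item[(c)] $\|U_sv\pm v\|>2\rho$ for both signs whenever $1/\|\Omega\|\le s\le T$.
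\end{enumerate}
Then $H$ is nonincreasing on $\R$, and the number $N$ of indices $a$ with $\dist(p_a,\cO(v))\le\rho$ satisfies
\[
N\,\bigl(H(t_0)-H(t_0+T)\bigr)\ge\tfrac12\kappa T^2,\qquad
\kappa=-\ip{x}{\Omega^2v}-\rho\|x\|\bigl(3\|\Omega\|^2+2\|v\|\bigr).
\]
\end{lem}

\begin{proof}
The sets $e^{tF}K$ decrease with $t$, so $H$ is nonincreasing. We may therefore assume $\kappa>0$.

Suppose that $p$ is active at $t_1$ and $\varsigma p$ is active at $t_2\ge t_1$, where $\varsigma=\pm1$ and $t_1,t_2\in J$. By (b), $\|U_{t_2-t_1}v-\varsigma v\|\le2\rho$. By (c), $t_2-t_1<1/\|\Omega\|$. On $[0,1/\|\Omega\|]$, the function $s\mapsto\ip{U_sv}{v}$ is positive and decreasing. Hence $\varsigma=1$, and $\|U_sv-v\|\le2\rho$ for $0\le s\le t_2-t_1$.

It follows that $\|U_tp-v\|\le3\rho$ on $[t_1,t_2]$. Since $\|p\|\le2\|v\|$, condition (a) shows that $g_p(t)=\ip{x}{e^{tF}p}$ satisfies $g_p''\le-\kappa$ on $[t_1,t_2]$. We also see that each index is active with at most one sign. By (b), at most $N$ vectors are active in $J$.

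The functions $g_p$ are analytic, so $J$ splits into finitely many nondegenerate intervals on each of which $H$ equals one of them. Let $J_p$ be the union of the intervals assigned to $p$, with total length $\ell_p$ and left endpoint $t_p$. Since $H$ is nonincreasing, $g_p'(t_p)\le0$. Therefore $-H'(t)\ge\kappa(t-t_p)$ almost everywhere on $J_p$, and $\int_{J_p}(-H')\ge\kappa\ell_p^2/2$. Sum over $p$ and use $\sum_p\ell_p^2\ge T^2/N$.
\end{proof}

The bound is useful only when $-\ip{x}{\Omega^2v}$ is positive. We ensure this with the classical farthest-point device \cite{Str}.

\begin{lem}\label{lem:expose}
Let $\beta>0$, and let $Y\subset\R^n$ be invariant under all $U_t$. If $v$ maximizes $\ip xu+\beta\|u\|^2$ over $u\in Y$, then $x'=x+2\beta v$ satisfies
\[
\ip{x'}{v-u}\ge\beta\|v-u\|^2\quad(u\in Y),\qquad -\ip{x'}{\Omega^2v}\ge2\beta\|\Omega v\|^2 .
\]
\end{lem}

\begin{proof}
The first inequality is a rearrangement of maximality. For the second, add its instances $u=U_tv$ and $u=U_{-t}v$, divide by $t^2$, and let $t\to0$.
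\end{proof}

\subsection{Minimal Order}

Sampling a periodic orbit $\cO(v)$ with time step $\e h$ gives a ring of about $T(v)/(\e h)$ rows. Replacing arcs by chords uses up part of the damping. This is the origin of the term $\frac h2\Omega^2$ below.

\begin{defn}[Ring System]
A \emph{ring system for $\Gamma$} is a finite family $(v_i,h_i)$, with $v_i\neq0$, $T(v_i)<\infty$ and $h_i>0$, such that for each $i$ and some $\tau>0$,
\begin{equation}\label{eq:ring}
v_i+\tau\bigl(\Gamma-\tfrac{h_i}2\Omega^2\bigr)v_i\in\inte K,\qquad K=\conv\bigcup\nolimits_j\cO(v_j).
\end{equation}
Its \emph{cost} is $\sum_iT(v_i)/h_i$. The infimum of the costs is denoted by $\cC(\Gamma)$.
\end{defn}

\begin{thm}[Minimal Order]\label{thm:order}
Assume \eqref{eq:family}, and suppose that $\Omega$ has simple eigenvalues. Then
\[
\sup_{\alpha>0}\cC(\Gamma-\alpha I)\le\liminf_{\e\to0}\e\,m(A_\e)\le\limsup_{\e\to0}\e\,m(A_\e)\le\cC(\Gamma)<\infty .
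\]
For each such $\Omega$, and Lebesgue almost every Hurwitz $\Gamma$ commuting with it, the two bounds agree, so that $\e\,m(A_\e)\to\cC(\Gamma)$.
\end{thm}

\begin{proof}
Steps 1 and 2 do not use simplicity of the eigenvalues.

\emph{Step 1: Ring systems exist.} In each $E_\omega$, choose a complex basis in which $\Gamma$ is triangular with sufficiently small off-diagonal entries. Let the $v_i$ be all these basis vectors. Then $K$ is the complex $\ell^1$ unit ball. The diagonal entries have negative real parts, so \eqref{eq:ring} holds for small $h_i$ and $\tau$.

\emph{Step 2: Upper bound.} Given a ring system, put $N_i=\lceil T(v_i)/(\e h_i)\rceil$ and $\delta_i=T(v_i)/N_i=\e h_i+O(\e^2)$. Take as rows the vectors $U_{l\delta_i}v_i$, $0\le l<N_i$. Their symmetric convex hull $K_\e$ converges to $K$.

If $p$ is a row of ring $i$, then $p'=U_{\delta_i}p$ is a row up to sign. Taylor expansion gives, uniformly in $p$,
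\[
Fp=\frac{p'-p}{\delta_i}+\frac\e\tau(q-p),\qquad q=p+\tau\bigl(\Gamma-\tfrac{h_i}2\Omega^2\bigr)p+o(1).
\]
By \eqref{eq:ring} and commutation, $q$ is within $o(1)$ of a fixed compact subset of $\inte K$. Hence $q\in\inte K_\e$ for small $\e$. The point $p+(1/\delta_i+\e/\tau)^{-1}Fp$ lies strictly between $p'$ and $q$, so it is in $\inte K_\e$ as well. Lemma~\ref{lem:basic}(b) gives a lifting of order $\sum_iN_i$.

\emph{Step 3: A limit body.} Identify $\R^n$ with $\mathbb C^{n/2}$, with one coordinate for each frequency. The order is invariant under similarity, so we may replace $F$ by its diagonal form. By first-order perturbation of simple eigenvalues, this form still satisfies \eqref{eq:family}.

Take minimal liftings along a sequence that realizes the lower limit, and let $K_\e=\conv\{\pm p_a\}$. Rescale each coordinate so that its largest modulus on $K_\e$ is $1$. This does not change $F$. Along a subsequence,
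\[
K_\e\to K,\qquad \nu_\e:=\e\sum\nolimits_a\delta_{p_a}\to\nu\ \text{ weakly},\qquad \nu(\R^n)=\liminf\e\,m(A_\e)<\infty ,
\]
where $\delta_p$ is the unit mass at $p$.

Lemma~\ref{lem:basic}(a) gives $U_tK\subseteq K$ for $t\ge0$. An isometry of a compact set into itself is onto, so $U_tK=K$ for all $t$. The span of $K$ is $\Omega$-invariant and projects nontrivially onto every coordinate. Since the eigenvalues are simple, it equals $\R^n$. Thus $0\in\inte K$.

\emph{Step 4: Mass of an exposed orbit.} Let $v\ne0$ be the unique maximizer of $\ip x\cdot$ on $K$. We claim that
\begin{equation}\label{eq:mass}
-2\ip x{\Gamma v}\;\nu\bigl(\overline{\cO(v)}\bigr)\ge-T\ip x{\Omega^2v}\qquad\text{for all }0<T<T(v).
\end{equation}
Fix $T$, and take $\rho<\|v\|/2$ so small that condition (c) of Lemma~\ref{lem:count} holds. For fixed $\theta\in(0,1)$, \eqref{eq:avg} shows that the function $H$ associated with $K_\e$ satisfies
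\begin{equation}\label{eq:H}
H(t)=\max_{u\in K}\ip x{e^{\e t\Gamma}u}+o(1)\qquad\text{uniformly on }[0,\theta/\e].
\end{equation}
If $p$ is active at such a time, then $U_tp$ is within $o(1)$ of $K$, and $\ip x{U_tp}\ge\ip xv-O(\theta)-o(1)$. By uniqueness of $v$ and compactness, condition (b) holds on $[0,\theta/\e]$ once $\theta$, and then $\e$, is small. So does (a), by \eqref{eq:avg}.

Let $\cO_\rho$ be the closed $\rho$-neighborhood of $\cO(v)$. Summing Lemma~\ref{lem:count} over consecutive windows of length $T$ gives
\[
\nu_\e(\cO_\rho)\bigl(H(0)-H(\theta/\e)\bigr)\ge\e\Bigl\lfloor\frac\theta{\e T}\Bigr\rfloor\frac{\kappa T^2}2 .
\]
Now $\limsup\nu_\e(\cO_\rho)\le\nu(\cO_\rho)$, and \eqref{eq:H} gives $0\le H(0)-H(\theta/\e)\le\ip x{v-e^{\theta\Gamma}v}+o(1)$. Hence
\[
\nu(\cO_\rho)\ip x{v-e^{\theta\Gamma}v}\ge\theta\kappa T/2 .
\]
Divide by $\theta$, let $\theta\to0$, and then let $\rho\to0$. This proves \eqref{eq:mass}.

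\emph{Step 5: Extracting finitely many rings.} The body $K$ may have infinitely many extreme orbits. A small radial deformation removes all but finitely many. Fix $\alpha>0$, and choose $\beta>0$ so small that, on $K$,
\[
\psi(u):=1-\beta\|u\|^2\ge\tfrac12,\qquad 2\beta\|\Gamma\|\,\|u\|^2<\alpha\psi(u).
\]
Put $\tilde u=u/\psi(u)$ and $\tilde K=\conv\{\tilde u:u\in K\}\supseteq K$. This body is compact, symmetric and invariant under $U_t$. Let $V=\{v\in K:\tilde v\in\partial\tilde K\}$.

Take $v\in V$ and any outer normal $x$ of $\tilde K$ at $\tilde v$, scaled so that $\ip x{\tilde v}=1$. Then $\ip xu+\beta\|u\|^2\le1$ on $K$, with equality at $v$. By Lemma~\ref{lem:expose}, \eqref{eq:mass} applies to $x'=x+2\beta v$, and $-\ip{x'}{\Omega^2v}\ge2\beta\|\Omega v\|^2$.

Since $0\in\inte\tilde K$, the norms $\|x'\|$ are uniformly bounded above and the norms $\|v\|$ are uniformly bounded below. So $\nu(\overline{\cO(v)})\ge cT(v)\ge c\pi/\|\Omega\|$, with $c$ independent of $v\in V$. As $\nu$ is finite, $V$ consists of finitely many disjoint periodic orbits $\cO(v_i)$. Every extreme point of $\tilde K$ has the form $\tilde v$ with $v\in V$. Therefore $\tilde K=\conv\bigcup_i\cO(\tilde v_i)$.

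Set $h_i=T(v_i)/\nu(\cO(v_i))$ and $y_i=(\Gamma-\frac{h_i}2\Omega^2)v_i$. For every normal $x$ at $\tilde v_i$ as above, letting $T\uparrow T(v_i)$ in \eqref{eq:mass} gives $\ip{x'}{y_i}\le0$. Consequently,
\[
\ip x{y_i}\le-2\beta\ip{v_i}{\Gamma v_i}-\beta h_i\|\Omega v_i\|^2<\alpha\psi(v_i)=\alpha\ip x{v_i}.
\]
Thus $y_i-\alpha v_i$ has negative inner product with every outer normal at $\tilde v_i$. By the separation theorem, the ray from $\tilde v_i$ in this direction meets $\inte\tilde K$. So $(\tilde v_i,h_i)$ is a ring system for $\Gamma-\alpha I$. Its cost is $\sum_i\nu(\cO(v_i))\le\nu(\R^n)$, which proves the lower bound.

\emph{Step 6: Equality almost everywhere.} In a ring system, the directions from $v_i$ into $\inte K$ form an open convex cone that contains $-v_i$. Hence $\cC$ is upper semicontinuous, and $\alpha\mapsto\cC(\Gamma-\alpha I)$ is nonincreasing. A monotone function has at most countably many jumps, and Fubini's theorem completes the proof.
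\end{proof}

For simple eigenvalues, $\Gamma$ acts on $E_\omega$ as a complex scalar, whose real part we denote by $-s_\omega$. The modal lifting then has order $(\cC_{\rm mod}+o(1))/\e$, where $\cC_{\rm mod}=\sum_\omega\pi\omega/(2s_\omega)$. In the next result, $\mathcal P$ ranges over the partitions of the set of frequencies.

\begin{cor}[Resonance]\label{cor:res}
Under the assumptions of Theorem~\ref{thm:order}, the following hold.
\begin{enumerate}
\item[(i)] For every $\Gamma$,
\[
\liminf_{\e\to0}\e\,m(A_\e)\ge\min_{\mathcal P}\sum_{B\in\mathcal P}T(B)\max_{\omega\in B}\frac{\omega^2}{2s_\omega}.
\]
\item[(ii)] Let $T_*=\min_{\mathcal P}\sum_{B\in\mathcal P}T(B)$. For Rayleigh damping $\Gamma=\frac12\Omega^2-\alpha I$ with $\alpha>0$, all limit points of $\e\,m(A_\e)$ lie between $T_*/(1+2\alpha/\omega_{\min}^2)$ and $T_*$.
\item[(iii)] We have $\e\,m(A_\e)\to\cC_{\rm mod}$ for every $\Gamma$ if and only if
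\begin{equation}\label{eq:test}
T(B)\ge\sum_{\omega\in B}\frac\pi\omega\qquad\text{for every nonempty set $B$ of frequencies.}
\end{equation}
\end{enumerate}
\end{cor}

\begin{proof}
(i) In a ring system, assign each $\omega$ to a ring $i$ whose $E_\omega$-component has the largest norm. That component is nonzero and is an outer normal of $K$ at $v_i$. So \eqref{eq:ring} gives $1/h_i>\omega^2/(2s_\omega)$. The set $B$ assigned to ring $i$ lies in $S(v_i)$, so $T(B)\le T(v_i)$. Thus $\cC(\Gamma)$ is at least the stated minimum. Apply this to $\Gamma-\alpha I$ and let $\alpha\downarrow0$.

(ii) The lower bound follows from (i). For each block $B$ of an optimal partition, take $v_B$ with $S(v_B)=B$, and $h_B=1$. As in Step 3, $0\in\inte K$. The direction in \eqref{eq:ring} is $-\alpha v_B$, so this is a ring system of cost $T_*$.

(iii) Under \eqref{eq:test}, the bound in (i) is at least $\cC_{\rm mod}$. If \eqref{eq:test} fails, then $T_*<\sum_\omega\pi/\omega$. For the damping in (ii), $\cC_{\rm mod}$ tends to this sum as $\alpha\to0$, so it exceeds $T_*$ for small $\alpha$.
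\end{proof}

\subsection{Optimal Tightness}

From here on, $\Omega$ may have repeated eigenvalues. Define
\[
\varphi(v)=\lim_{T\to\infty}\frac1T\int_0^T\|W^\top U_tv\|_1\,dt,\qquad
\sigma(v)=\int_0^\infty\varphi(e^{t\Gamma}v)\,dt .
\]
The seminorm $\sigma$ is invariant under $U_t$. It is the limit of the support functions of the scaled reachable sets $\e\cR_\e$. To see this, truncate their defining integral at $\Theta/\e$, apply \eqref{eq:avg}, and approximate $t\mapsto e^{t\Gamma}v$ by step functions. By convexity, the convergence is uniform on bounded sets.

\begin{assum}[Excitation]\label{as:exc}
The seminorm $\sigma$ is a norm.
\end{assum}

This holds, for instance, if $(\Omega,W)$ is controllable.

\begin{assum}[Diophantine Frequencies]\label{as:dio}
For any $d\ge2$ rationally independent frequencies $\omega_1,\dots,\omega_d$ and any $\zeta>0$, there is $c>0$ such that
\begin{equation}\label{eq:dio}
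\max_j\dist(q\omega_j/\omega_1,\Z)\ge c\,q^{-1/(d-1)-\zeta}\qquad\text{for all integers }q\ge1 .
\end{equation}
\end{assum}

By the Borel--Cantelli lemma, this holds for almost all frequency vectors. It also holds for all algebraic ones, resonant or not. Indeed, Schmidt's theorem \cite{Sch} states that if $1,a_1,\dots,a_{d-1}$ are rationally independent real algebraic numbers, then $q^{1+\zeta}\prod_j\dist(qa_j,\Z)<1$ has finitely many solutions $q\ge1$. In particular, the assumption holds whenever $\Omega$ is similar to a rational matrix.

Let $D$ be the dimension over $\mathbb Q$ of the span of all frequencies. For $1\le d\le D$, put
\[
\gamma_d=\frac{2d}{d+1},\qquad
\cR^{(d)}=\{x:\ \ip xv\le\sigma(v)\ \text{ for all }v\neq0\text{ with }\rk(v)\le d\}.
\]
Under Assumption~\ref{as:exc}, these sets are symmetric convex bodies, and
\[
\cR^{(1)}\supseteq\dots\supseteq\cR^{(D)}=\lim_{\e\to0}\e\cR_\e .
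\]

\begin{thm}[Staircase Law]\label{thm:stair}
Assume \eqref{eq:family} and Assumptions~\ref{as:exc} and~\ref{as:dio}. Fix $1\le d\le D$, $\eta>0$ and $\gamma>0$. For all sufficiently small $\e$, the following hold.
\begin{enumerate}
\item[(i)] If $\gamma>\gamma_d$, then some lifting of order at most $\e^{-\gamma}$ satisfies $\e\cE\subseteq(1+\eta)\cR^{(d)}$.
\item[(ii)] If $d<D$ and $\gamma<\gamma_{d+1}$, then every lifting of order at most $\e^{-\gamma}$ satisfies $\e\cE\supseteq(1+\eta)^{-1}\cR^{(d)}$. For $d=D$, this inclusion holds for every lifting.
\end{enumerate}
\end{thm}

The construction for (i) uses a small Markov chain that imitates a linear flow on the torus $\mathbb T^d=(\R/2\pi\Z)^d$. The following lemma is proved in the Appendix.

\begin{lem}\label{lem:walk}
Let $\bar\omega\in\R^d_{>0}$, satisfying \eqref{eq:dio} for every $\zeta>0$ if $d\ge2$, and let $\gamma>\gamma_d$. There are finite subgroups $Z_\e\subset\mathbb T^d$ of size $o(\e^{-\gamma})$, and Metzler matrices $G_\e$ indexed by $Z_\e$ with zero row sums, with the following property. For every fixed $\mathbf k\in\Z^d$, the character $\chi_{\mathbf k}(\theta)=e^{\mathrm i\ip{\mathbf k}\theta}$ satisfies
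\[
G_\e\chi_{\mathbf k}=\bigl(\mathrm i\ip{\mathbf k}{\bar\omega}+o(\e)\bigr)\chi_{\mathbf k}\qquad\text{on }Z_\e .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(i)]
\emph{Step 1: A base lifting.} Choose $\alpha>0$ with $\Gamma+\alpha I$ Hurwitz. Apply Steps 1 and 2 of the proof of Theorem~\ref{thm:order} to $F+\alpha\e I$, and subtract $\alpha\e I$ from the resulting $Q$. This gives a lifting $(P_b,Q_b)$ of $A_\e$ of order $O(1/\e)$, with bounded rows and $\mu_\infty(Q_b)<-\alpha\e$. Its radii are therefore $O(1/\e)$. The symmetric convex hull of its rows contains a fixed ball. Hence every vector $u$ is a combination of base rows whose coefficients have $\ell^1$ norm $O(\|u\|)$.

\emph{Step 2: Finitely many directions.} Every boundary point $x$ of $(1+\eta)\cR^{(d)}$ violates
\begin{equation}\label{eq:cut}
\ip xv\le(1+\eta/2)\sigma(v)
\end{equation}
for some $v$ of rank at most $d$. By compactness, finitely many such constraints exclude the whole boundary. The convex set they define contains $0$, so it lies inside $(1+\eta)\cR^{(d)}$. It thus suffices to enforce \eqref{eq:cut} on $\e\cE$ for one fixed $v$ by adding $o(\e^{-\gamma})$ rows to the base. Since $\gamma_d$ increases with $d$, we may assume $\rk(v)=d$.

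\emph{Step 3: The additional rows.} Take $d$ independent frequencies from $S(v)$ and divide them by a suitable common integer. This gives $\bar\omega$ such that every $\omega\in S(v)$ equals $\ip{\mathbf k_\omega}{\bar\omega}$ with $\mathbf k_\omega\in\Z^d$. On $\bigoplus_{\omega\in S(v)}E_\omega$, let $R_\theta$ multiply $E_\omega$ by $\chi_{\mathbf k_\omega}(\theta)$. On this space, $R_{t\bar\omega}=U_t$, and $R_\theta$ commutes with $\Gamma$.

Take $Z_\e$ and $G_\e$ from Lemma~\ref{lem:walk}. For $\tau>0$ and an integer $N$, both independent of $\e$, put
\[
v_l=(I+\tau\Gamma)^lv,\qquad p_l(\theta)=R_\theta v_l\qquad(0\le l\le N,\ \theta\in Z_\e).
\]
Add the rows $p_l(\theta)$ with $l<N$. Let $G_\e$ act on the variable $\theta$. Lemma~\ref{lem:walk} gives $G_\e p_l=\Omega p_l+o(\e)$, and by definition $p_{l+1}-p_l=\tau\Gamma p_l$. So, uniformly in $\theta$,
\begin{equation}\label{eq:layers}
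Fp_l=\Bigl(G_\e-\frac\e\tau I\Bigr)p_l+\frac\e\tau\,p_{l+1}+o(\e).
\end{equation}
Expand the remainders and the vectors $p_N(\theta)$ in base rows, as in Step 1. Then \eqref{eq:layers} becomes an exact identity $PA_\e=QP$. The matrix $\Qm$ is block triangular, with Hurwitz diagonal blocks $G_\e-(\e/\tau)I$ and $Q_b^{\rm m}$. Thus Lemma~\ref{lem:basic}(c) applies, and the base radii are unchanged.

\emph{Step 4: The radii.} Let $r_l(\theta)$ be the radius of the row $p_l(\theta)$. The matrix $M=(I-(\tau/\e)G_\e)^{-1}$ is stochastic. The equation $\Qm r+|PW_\e|\mathbf 1=0$ gives
\[
\e r_l\le M\bigl(\e r_{l+1}+\tau\|W^\top p_l\|_1\bigr)+o(1),\qquad 0\le l<N .
\]
Here $\e r_N$ stands for $c'\|v_N\|$, where $c'$ depends only on the base. The term $o(1)$ includes the remainders in \eqref{eq:layers}, whose coefficients $o(\e)$ multiply base radii $O(1/\e)$.

For $\mathbf k\ne0$ we have $\ip{\mathbf k}{\bar\omega}\ne0$, so $M\chi_{\mathbf k}\to0$ uniformly. Trigonometric polynomials are dense, so $Mg$ converges uniformly to the mean of $g$ for every continuous $g$ on $\mathbb T^d$. By Weyl's equidistribution theorem, the mean of $\|W^\top R_\theta v_l\|_1$ is $\varphi(v_l)$. The radius of the row $p_0(0)=v$ therefore satisfies
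\[
\e r_0(0)\le\tau\sum_{l<N}\varphi(v_l)+c'\|v_N\|+o(1).
\]
As $\tau\to0$ with $N\tau=\Theta$ fixed, the first two terms tend to $\int_0^\Theta\varphi(e^{t\Gamma}v)\,dt+c'\|e^{\Theta\Gamma}v\|$. Choosing $\Theta$ large, then $\tau$ small, and then $\e$ small gives \eqref{eq:cut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(ii)]
The case $d=D$ follows from $\cE\supseteq\cR_\e$. Let $d<D$. All constants below are independent of the lifting.

The polar of $\e\cE$ is $K=\conv\{\pm p_a/(\e r_a):p_a\ne0\}$. By Lemma~\ref{lem:basic}(a), $K$ is invariant under $e^{tF}$ for $t\ge0$, and $\sigma\le1+o(1)$ on $K$. In particular, $K$ is uniformly bounded. Suppose that the asserted inclusion fails. Then some $x\in\cR^{(d)}$ has $\max_{u\in K}\ip xu>1+\eta$.

\emph{Step 1: An exposed point of high rank.} Let $\mathbb G$ be the closure of the group $\{U_t\}$. It preserves $\cR^{(d)}$. Fix $\beta>0$, independent of $\e$, with $\beta\|u\|^2\le\eta/2$ on $K$. Let $v$ maximize $\ip xu+\beta\|u\|^2$ over $\mathbb GK$. Applying one element of $\mathbb G$ to both $x$ and $v$, we may assume $v\in K$. We have $\ip xv>1+\eta/2$.

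Delete from $v$ the frequency components of norm less than $c_0$, and call the result $v'$. For a small constant $c_0>0$ and small $\e$,
\[
\ip x{v'}>1+\eta/4>\sigma(v').
\]
Since $x\in\cR^{(d)}$, it follows that $\rk(v')>d$. So $v$ has components of norm at least $c_0$ at $d+1$ independent frequencies $\omega_1,\dots,\omega_{d+1}$.

\emph{Step 2: No early return.} For every $\zeta>0$ there is $c>0$ such that, for $T\ge1$,
\begin{equation}\label{eq:return}
\|U_sv\pm v\|\ge c\,T^{-1/d-\zeta}\qquad(1/\|\Omega\|\le s\le T).
\end{equation}
Indeed, call the left side $\xi$. Then $\dist(\omega_js/\pi,\Z)=O(\xi)$ for $j\le d+1$. Let $q=O(T)$ be the integer nearest to $\omega_1s/\pi$. If $q=0$, then $\xi\ge c$. Otherwise $\dist(q\omega_j/\omega_1,\Z)=O(\xi)$, and \eqref{eq:dio} for these $d+1$ frequencies gives \eqref{eq:return}.

\emph{Step 3: Counting.} Since $\gamma_{d+1}-1=d/(d+2)$, we can fix $b$ with
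\[
\max\{0,\gamma-1\}<b<\frac d{d+2}.
\]
Put $T=\e^{-b}$. We apply Lemma~\ref{lem:count} on $J=[-T,0]$, with $x'=x+2\beta v$ in place of $x$. By Lemma~\ref{lem:expose} and \eqref{eq:avg}, for $u\in K$ and $t\in J$,
\[
\ip{x'}{e^{tF}u}\le\ip{x'}v-\beta\|U_tu-v\|^2+O(\e T).
\]
On the other hand, $H(t)\ge H(0)=\ip{x'}v$. Hence $H(-T)-H(0)=O(\e T)$, and conditions (a) and (b) hold with $\rho$ a constant multiple of $\sqrt{\e T}=\e^{(1-b)/2}$. The choice of $b$ gives $b/d<(1-b)/2$, so \eqref{eq:return} with small $\zeta$ gives condition (c). Finally, Lemma~\ref{lem:expose} and $\|v\|\ge c_0$ give $\kappa\ge c$.

Lemma~\ref{lem:count} now yields $m\ge cT/\e=c\,\e^{-1-b}$. For small $\e$ this exceeds $\e^{-\gamma}$, a contradiction.
\end{proof}

Part (ii) used only that $\cE$ is a symmetric invariant polytope containing $\cR_\e$, with at most $\e^{-\gamma}$ pairs of facets. It therefore applies to every such polytope, however it is computed.

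\section{Illustrative Examples}

\subsection{Resonant Frequencies}

1) Take frequencies $1$ and $3$, and $\Gamma=\operatorname{diag}(-1,-s)$ on $\mathbb C^2$ with $0<s<9$. Then
\[
\lim_{\e\to0}\e\,m(A_\e)=\frac\pi2\min\Bigl\{1+\frac3s,\ \frac9s\Bigr\}.
\]
The lower bound is Corollary~\ref{cor:res}(i), and the modal lifting attains the first value.

For the second value, use the single ring $v=(1,1)$, for which $T(v)=\pi$. Its hull contains $u=(0,1)$, the mean of $v$, $U_{2\pi/3}v$ and $U_{4\pi/3}v$. For $h$ slightly below $2s/9$, the direction $(-1+h/2,\,-s+9h/2)$ is a positive combination of $-v$ and $u-v$. So \eqref{eq:ring} holds. Sharing one ring is strictly better when $6<s<9$.

2) A fixed--free bar truncated to $k$ modes has frequencies $1,3,\dots,2k-1$, and $T_*=\pi$. With the Rayleigh damping of Corollary~\ref{cor:res}(ii), one ring of $(\pi+o(1))/\e$ states suffices for each fixed $k$. In contrast,
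\[
\cC_{\rm mod}\ge\frac\pi{1+2\alpha}\sum_{j=1}^k\frac1{2j-1}\ge\frac{\pi\log(2k+1)}{2(1+2\alpha)} .
\]

\subsection{Independent Frequencies}

Take as frequencies the square roots of the first $k$ primes, with $\Gamma=-I$. Let one scalar disturbance act equally on all modes, so that $W=\mathbf 1\in\mathbb C^k$. Both assumptions hold, $D=k$, and
\[
\sigma(v)=\mathbb E\Bigl|\sum\nolimits_j|v_j|\cos\theta_j\Bigr|,
\]
where the phases $\theta_j$ are independent and uniform. By convexity and permutation symmetry, for $t\ge0$,
\[
t\mathbf 1\in\cR^{(d)}\iff t\le t_d:=\tfrac1d\,\mathbb E|\cos\theta_1+\dots+\cos\theta_d| .
\]
A mean of $d+1$ terms is the average of its leave-one-out means, and these have mixed signs with positive probability. Hence $t_{d+1}<t_d$, so every step of the staircase is strict. The second and fourth moments give $(6d)^{-1/2}\le t_d\le(2d)^{-1/2}$.

Consequently, for $d<k$ and $\gamma_d<\gamma<\gamma_{d+1}$, the best observer of order $\e^{-\gamma}$ overestimates the reachable set along $\mathbf 1$ by the limiting factor $t_d/t_k=\Theta(\sqrt{k/d})$.

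For two modes, $t_1=2/\pi$ and $t_2=4/\pi^2$. Every budget $\e^{-\gamma}$ with $1<\gamma<4/3$ loses a factor $\pi/2$, while every budget with $\gamma>4/3$ permits an asymptotically exact set. Refining the polygons of the modal lifting never removes this loss, because its error polytope is always a product of planar sets.

\section{Conclusion and Future Work}

For lightly damped continuous-time systems, the cost of a lifted observer is governed by the arithmetic of the frequencies. For distinct frequencies and almost every damping, periodic orbits determine the minimal order to leading order. Under Assumptions~\ref{as:exc} and~\ref{as:dio}, invariant tori of dimension $d$ become usable at the exponent $2d/(d+1)$, and they determine the best error set.

The results are asymptotic in a fixed dimension. The lower bounds concern polytopic liftings, and not arbitrary set-valued estimators. We have not determined the behavior exactly at the thresholds, the order constant for exceptional dampings or repeated frequencies, or the discrete-time analogues.

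\section*{Appendix}

We prove Lemma~\ref{lem:walk} using two classical facts in dimension $j$ \cite{Cas}. Dirichlet's theorem gives, for $a\in\R^j$ and $T\ge1$, an integer $1\le q\le T$ with $\dist(qa,\Z^j)=O(T^{-1/j})$. Minkowski's second theorem bounds the product of the successive minima of a lattice by a constant times its covolume.

\subsubsection*{Step 1: Reduction to a Lattice}
Write $\bar\omega=\bar\omega_1(1,a)$. It suffices to find a lattice $\Lambda\supseteq\Z^d$ of index $o(\e^{-\gamma})$, finitely many $g_i\in\Lambda$, and rates $\lambda_i\ge0$ such that
\begin{equation}\label{eq:moments}
\sum_i\lambda_ig_i=(1,a),\qquad\sum_i\lambda_i\|g_i\|^2=o(\e).
\end{equation}
Indeed, take $Z_\e=2\pi\Lambda/2\pi\Z^d$ and
\[
(G_\e f)(\theta)=\frac{\bar\omega_1}{2\pi}\sum_i\lambda_i\bigl(f(\theta+2\pi g_i)-f(\theta)\bigr).
\]
The claim for $\chi_{\mathbf k}$ then follows from $|e^{\mathrm it}-1-\mathrm it|\le t^2/2$.

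Put $L=\lceil\e^{-1}\log(1/\e)\rceil$. For $d=1$, take $\Lambda=L^{-1}\Z$, $g_0=1/L$ and $\lambda_0=L$. From now on, let $d\ge2$.

\subsubsection*{Step 2: A Nearby Closed Orbit}
Choose $b$ with $(d-1)/(d+1)<b<\gamma-1$, and put $T=\e^{-b}$. Let the integer $q\in[1,T]$ minimize $\rho=\dist(qa,\Z^{d-1})$, and let $z\in\Z^{d-1}$ be a nearest point to $qa$. Dirichlet's theorem and \eqref{eq:dio} together give
\[
q=T^{1+o(1)},\qquad\rho=T^{-1/(d-1)+o(1)}.
\]
Set $g_0=(1,z/q)/L$, $\lambda_0=L$ and $\Lambda=\Z^d+\Z g_0$. The index is at most $qL=o(\e^{-\gamma})$, and $\lambda_0\|g_0\|^2=O(1/L)=o(\e)$. The drift still missing in \eqref{eq:moments} is $(0,a-z/q)$, of norm $\rho/q$.

\subsubsection*{Step 3: The Transversal Lattice}
The lattice $\Lambda$ contains $\{0\}\times\Lambda'$, where $\Lambda'=\Z^{d-1}+\Z z/q$. For $1\le l\le q/2$, minimality of $\rho$ gives
\[
\dist(lz/q,\Z^{d-1})\ge\rho-l\rho/q\ge\rho/2 .
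\]
The symmetry $l\mapsto q-l$ extends the bound $\rho/2$ to $1\le l<q$. So, for small $\e$, the lattice $\Lambda'$ has covolume $1/q$ and no nonzero vector shorter than $\rho/2$. By Minkowski's theorem, its last successive minimum is $O(q^{-1}\rho^{2-d})$. Its covering radius $\phi$ is at most $(d-1)/2$ times this minimum, so $\phi\le T^{-1/(d-1)+o(1)}$.

\subsubsection*{Step 4: Correcting the Drift}
For each unit vector $u$, a point $g\in\Lambda'$ within $\phi$ of $2\phi u$ has $\|g\|\le3\phi$ and $\ip gu\ge\phi$. Hence the convex hull of the points of $\Lambda'$ of norm at most $3\phi$ contains the ball of radius $\phi$.

We can therefore write $(0,a-z/q)=\sum_{i\ge1}\lambda_ig_i$, with $g_i\in\{0\}\times\Lambda'$, $\|g_i\|\le3\phi$, $\lambda_i\ge0$ and $\sum_{i\ge1}\lambda_i\le\rho/(q\phi)$. Then
\[
\sum_{i\ge1}\lambda_i\|g_i\|^2\le\frac{9\rho\phi}q\le T^{-(d+1)/(d-1)+o(1)}=o(\e),
\]
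because $b(d+1)/(d-1)>1$. This proves \eqref{eq:moments}. \qed

\end{document}
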